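# Power-aware replica placement in tree networks: a short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper takes a second look at power-aware replica placement in tree networks. Each client may split its requests among servers on its path to the root. Each server runs at a speed taken from a finite set given in the input, and its dynamic power is the cube of that speed. Aupy, Benoit, Journault and Robert proved that minimizing the total power is NP-complete, even without static power, whether or not the servers are placed in advance. We give a short proof of their theorem, which needs only the uniqueness of the digits of an integer and the expansion of a cube. The proof also shows that both problems remain NP-complete on a chain with a single client.

*Keywords:* replica placement; tree network; power consumption; discrete speeds; NP-completeness; exact cover.

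## 1. Introduction

This paper deals with the complexity of placing replicas in a tree when the objective is power consumption. The leaves of the tree are clients, which issue requests at known rates. An internal node that holds a replica becomes a server, and may handle requests from the clients below it. We work with the *Multiple* policy, which lets several servers share the requests of one client. Each server picks a speed from a finite set, which is part of the input. At speed $s$, it handles at most $s$ requests per time unit, and it consumes a static power plus $s^3$.

The main theorem of Aupy, Benoit, Journault and Robert [1, Theorem 1] states that power minimization is NP-complete in this model, even with zero static power, and even when the servers are given. Their reduction from 2-Partition builds a fork in which each branch chooses between two speeds. The power difference between the two speeds should be proportional to an input integer, which calls for cube roots. These are replaced by Taylor polynomials of degree three, and a five-part lemma controls the errors and the spacing of the speeds. A further argument prevents a branch from using a lower speed intended for another branch.

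Our contribution is a proof of the same theorem that needs none of these steps. We use a chain with one client, and we let every server use any speed. The demand then bounds the sum of the speeds from below. Because all speeds are relatively close to one large number, the power budget bounds the same sum from above. The two bounds coincide, and the digits of the sum describe an exact cover. The only hardness result that we use is that of Exact Cover by 3-Sets.

Section 2 reviews earlier work and credits the ideas that we borrow. Section 3 defines the model, Section 4 contains the proof, and Section 5 concludes.

## 2. Related work

Benoit, Rehn-Sonigo and Robert [2] introduced the *Multiple* policy for tree networks. They showed that the number of identical servers can be minimized in polynomial time, whereas cost minimization is NP-complete when each node has its own capacity and cost. In facility location, it is known that one client suffices to encode a knapsack problem when capacities and costs can be chosen independently; see for instance Tsidulko [3, Section 3]. This observation does not apply directly here, since the cost of a server is dictated by its speed.

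Benoit, Renaud-Goud and Robert [4] proved that power minimization is NP-complete under the *Closest* policy, where a client must use its nearest server. As we recall it, their reduction already keeps the speeds near a large constant so that power is almost linear in speed, and we claim no novelty for this device. For the *Multiple* policy, the closest work is [1], which contains the only earlier proof known to us.

Two other ingredients are classical. Encoding sets as integers, in a base large enough to avoid carries, goes back to Karp's reduction from Exact Cover to Knapsack [5]. Adding a large constant to all items is a standard way to fix how many are selected. In our construction, one constant both forces every server to be used and makes the power almost linear. The encoding remains valid when a speed is repeated, so no speed has to be tied to a particular node.

## 3. Framework

We recall the model of [1]: first the assignment of requests, then the power consumption, and finally the two problems.

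### 3.1. Replica placement

A rooted tree has a set $\mathcal C$ of leaves, the clients, and a set $\mathcal N$ of internal nodes. Client $i$ issues $r_i$ requests per time unit. An *assignment* specifies the amount $r_{i,j}\ge 0$ of these requests that node $j$ handles. It must satisfy $\sum_{j\in\mathcal N} r_{i,j}=r_i$, with $r_{i,j}=0$ unless $j$ is an ancestor of $i$. The *load* of node $j$ is $w_j=\sum_{i\in\mathcal C}r_{i,j}$, and the nodes with positive load form the set $\mathcal R$ of *servers*.

### 3.2. Power consumption model

All servers share a set of $K$ nonnegative speeds, and no load may exceed the largest of them. Server $j$ runs at the smallest available speed $s(j)$ such that $s(j)\ge w_j$. Given a static power $\mathcal P_{\text{static}}\ge 0$, the total power is

$$
\mathcal P=\sum_{j\in\mathcal R}\left(\mathcal P_{\text{static}}+s(j)^3\right).
$$

### 3.3. Optimization problems

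We state both problems in decision form. The input of DISCRETE consists of the tree, the requests, the speeds, $\mathcal P_{\text{static}}$ and a bound $B$. All numbers are rational and written in binary. The question is whether some assignment achieves $\mathcal P\le B$. In DISCRETE-PLACED, the input also lists the nodes that hold a replica, and only these nodes may receive requests.

## 4. Complexity results

We prove the theorem in Section 4.1, and discuss its scope in Section 4.2.

### 4.1. NP-completeness

**Theorem 1.** *Both* DISCRETE *and* DISCRETE-PLACED *are NP-complete. They remain so when $\mathcal P_{\text{static}}=0$, all data are integers, and the tree is a chain with a single client.*

*Proof.* For membership in NP, a certificate lists the servers and their speeds. We check that these speeds meet the bound $B$, and we test by a maximum flow computation whether the requests fit within these capacities. If the resulting loads allow lower speeds or fewer servers, the power can only decrease.

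For hardness, we reduce from Exact Cover by 3-Sets, which is NP-complete [6, problem SP2]. An instance $\mathcal I_1$ consists of a set $U=\{1,\dots,3m\}$ and a nonempty family $\mathcal F$ of three-element subsets of $U$. It asks whether $m$ members of $\mathcal F$ partition $U$. Define

$$
c(A)=\sum_{e\in A}(m+1)^e\quad\text{for }A\subseteq U,\qquad T=c(U),\qquad X=2T^2 .
$$

Note that $c(A)\le T$ and $m<T$. The instance $\mathcal I_2$ is as follows:

- The tree is a chain of $m$ internal nodes above a single client, which issues $mX+T$ requests. For DISCRETE-PLACED, every internal node holds a replica, so the two problems coincide.
- The speeds are the integers $X+c(A)$, for $A\in\mathcal F$.
- The static power is $0$, and the bound is $B=mX^3+3X^2T+3XT^2+T^3$.

These integers have $O(m\log(m+1))$ bits, and $\mathcal I_2$ can be built in polynomial time.

We start with two observations. Take any $A_1,\dots,A_m\in\mathcal F$, with repetitions allowed, and write $b_j=c(A_j)$ and $t=\sum_{j=1}^m b_j$. An element $e$ belongs to $A_j$ for at most $m$ indices $j$. Hence no carry occurs when the $b_j$ are added in base $m+1$, and the digit of $t$ in position $e$ counts these indices. The corresponding digit of $T$ is $1$, so

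$$
t=T\iff A_1,\dots,A_m\text{ partition }U. \tag{1}
$$

Next, if node $j$ runs at speed $X+b_j$ for $1\le j\le m$, then

$$
\mathcal P=\sum_{j=1}^m(X+b_j)^3=mX^3+3X^2t+3X\sum_{j=1}^m b_j^2+\sum_{j=1}^m b_j^3. \tag{2}
$$

Assume that $A_1,\dots,A_m$ solve $\mathcal I_1$, so that $t=T$ by (1). Give $X+b_j$ requests to node $j$. This serves all $mX+T$ requests, and node $j$ runs at speed exactly $X+b_j$. The $b_j$ are nonnegative and sum to $T$, hence $\sum_j b_j^2\le T^2$ and $\sum_j b_j^3\le T^3$. By (2), $\mathcal P\le B$, and $\mathcal I_2$ has a solution.

Conversely, consider a solution of $\mathcal I_2$. Since $(m-1)T<X$, any $m-1$ servers can handle at most $(m-1)(X+T)<mX$ requests. Thus all $m$ nodes are servers, and node $j$ runs at speed $X+b_j$, where $b_j=c(A_j)$ for some $A_j\in\mathcal F$. The total speed $mX+t$ must cover the demand $mX+T$, so $t\ge T$. On the other hand, $3XT^2+T^3\le 7T^4<12T^4=3X^2$, and (2) gives

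$$
mX^3+3X^2t\;\le\;\mathcal P\;\le\;B\;<\;mX^3+3X^2(T+1).
$$

Therefore $t<T+1$. As $t$ is an integer, $t=T$, and by (1) the sets $A_1,\dots,A_m$ solve $\mathcal I_1$. $\square$

### 4.2. Scope of the reduction

Every feasible assignment of $\mathcal I_2$ uses all $m$ nodes. Hence the theorem holds for any fixed rational $\mathcal P_{\text{static}}\ge0$: it suffices to add $m\mathcal P_{\text{static}}$ to $B$. For the same reason, it does not matter whether DISCRETE-PLACED charges for replicas that are placed but idle.

As in [1], the number of speeds grows with the instance, and their values may be exponential in its size. We therefore claim neither strong NP-hardness nor hardness for a fixed number of speeds. The hard instances are forks in [1] and chains here; the theorem stated in [1] concerns arbitrary trees, and follows from either family.

## 5. Conclusion

We have given a short proof that power-aware replica placement is NP-complete under the *Multiple* policy, when the discrete speeds are part of the input. The proof covers both free and prescribed server locations, with or without static power. It uses a single client, which shows that choosing the speeds is already hard when the tree places no restriction on the routing of requests.

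On a chain with $m$ nodes and one client, it is enough to decide how many servers use each speed. There are at most $(m+1)^K$ such choices, so this special case is polynomial for fixed $K$. A natural next step is to study how the complexity depends on $K$ in general trees.

## References

[1] G. Aupy, A. Benoit, M. Journault, Y. Robert, Power-aware replica placement in tree networks with multiple servers per client, Sustainable Computing, 2014 manuscript. See also HAL report hal-00949252.

[2] A. Benoit, V. Rehn-Sonigo, Y. Robert, Replica placement and access policies in tree networks, IEEE Trans. Parallel and Distributed Systems 19 (12) (2008) 1614–1627. Preliminary version: arXiv:cs/0611034.

[3] O. Y. Tsidulko, Facility location problem with soft uniform capacities on paths and trees, arXiv:2612.03327, 2026.

[4] A. Benoit, P. Renaud-Goud, Y. Robert, Power-aware replica placement and update strategies in tree networks, in: Proc. 25th IEEE Int. Parallel and Distributed Processing Symposium (IPDPS), 2011.

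[5] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[6] M. R. Garey, D. S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W. H. Freeman, 1979.
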